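# Generalized Nash Equilibrium Seeking in Population Games without Payoff Providers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Payoff dynamics models steer a society to a generalized Nash equilibrium (GNE) through providers that measure the strategic distribution and broadcast payoffs. We remove the providers. Each of $N$ agents observes only its own strategy, computes its payoffs from a private memory, and averages that memory with other agents at rate $\gamma$. We consider contractive games with affine equality constraints, a regular GNE, a known multiplier bound, and Smith-type revision protocols. If the agents meet on an expander and $\gamma$ exceeds a constant, the expected long-run error of the memories, which bounds the distance to the GNE, is $O(e^{-c\gamma}+1/N)$. For an infinite, randomly matched society with an interior GNE, the exponential term is unavoidable: the error is $e^{-\Theta(\gamma)}$ and switching never dies out. In the same setting, suppose that an agent slows down by a factor $\eta(s)$ when its own equilibrium residual is $s$. Under monotonicity conditions on $\eta$, convergence is exact at large finite $\gamma$ if and only if $\int_0^1\eta(s)\,ds/s<\infty$. These results follow from upper and lower bounds for general exponentially stabilizing payoff dynamics.

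## I. INTRODUCTION

Let $N$ agents be divided into $P\ge1$ populations. Population $k$ contains a fraction $\pi^k>0$ of the agents, has mass $m^k>0$, and has a set $\mathcal S^k$ of $n^k\geq2$ strategies. The sets $\mathcal S^k$ partition $\{1,\dots,n\}$. For $i\in\mathcal S^k$, put $\xi_i=(m^k/\pi^k)\mathbf e_i$. If agent $a$ plays $s_a$, the strategic distribution is
$$x=\frac1N\sum_a\xi_{s_a}\in\Delta=\Big\{x\in\mathbb R^n_{\ge0}:\sum_{i\in\mathcal S^k}x_i=m^k\ \ \forall k\Big\}.$$

An agent that plays $i$ and perceives the payoff vector $p$ switches to $j$ at rate $\rho_{ij}(x,p)\ge0$ [2]. These revision protocols are given, bounded and Lipschitz. They vanish unless $i$ and $j$ are distinct strategies of one population.

**Definition 1 (PDM and reference loop):** A payoff dynamics model (PDM) [3] is a system $\dot q=\mathcal W(x,q)$, $p=\mathcal H(x,q)$, with $\mathcal W$ and $\mathcal H$ Lipschitz on $\mathcal Z=\Delta\times\mathbb R^d$. Write $z=(x,q)$ and $\rho_{ij}(z)=\rho_{ij}(x,\mathcal H(z))$. The *reference loop* is
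$$\dot z=F(z)=(\mathcal V(z),\mathcal W(z)),\qquad \mathcal V_i=\sum_j(x_j\rho_{ji}-x_i\rho_{ij}).\tag{1}$$

**Definition 2 (Regular GNE):** Given a $C^1$ fitness vector $f$ and constraints $Ax=b$, a point $x^*\in\Delta$ with $Ax^*=b$ is a GNE if it maximizes $x^\top f(x^*)$ among such points. Equivalently, it maximizes $x^\top p^*$ over $\Delta$, where $p^*=f(x^*)-A^\top\lambda^*$ for some multiplier $\lambda^*$.

Let $\mathcal T_*$ be the tangent space of the smallest face of $\Delta$ containing $x^*$, and let $\Pi_*$ be the orthogonal projection onto it. The GNE is *regular* if:

- each unused strategy earns strictly less under $p^*$ than the used strategies of its population;
- the map $(v,\lambda)\mapsto(\Pi_*(\mathrm Df(x^*)v-A^\top\lambda),\,Av)$, with $v\in\mathcal T_*$, is injective.

Martinez-Piazuelo, Ocampo-Martinez and Quijano [1] reach a GNE with one payoff provider per population. Each provider measures its population exactly, communicates with neighboring providers, and gives all its agents the same payoffs. In [1, Remark 1], they suggest that providers may also be read as an abstraction of the information exchanged within the society. Agents that only talk to each other, however, hold different beliefs, and they act on those differences.

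*Problem statement:* We ask how accurately a society can reach a GNE when nobody measures $x$ and nobody broadcasts. Our application to GNE seeking uses the following assumptions.

**Assumption 1:** The map $f$ is $C^1$ near $\Delta$ and contractive, i.e., $(f(x)-f(x'))^\top(x-x')\le0$ on $\Delta$. There is a regular GNE $x^*$, and a closed ball $\mathcal B$ with $\lambda^*$ in its interior is known.

**Assumption 2:** Within each population, $\rho_{ij}=\varrho_j(p_j-p_i)$. Each $\varrho_j$ is bounded and Lipschitz, vanishes on $(-\infty,0]$, and satisfies $\varrho_j(s)\ge c\min(s,1)$ for $s>0$.

Assumption 1 requires neither strong contractivity nor an aggregative or potential structure. Assumption 2 includes the saturated Smith protocol used in [1], and the designer need not know the functions $\varrho_j$.

We let agents average private memories in pairs at rate $\gamma$. Under Assumptions 1 and 2, and for large $\gamma$, our contributions are as follows.

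- i) On any expander, the expected error is $O(e^{-ct}+e^{-c\gamma}+1/N)$ at all times $t$. Hence $O(\log N)$ meetings per revision opportunity give a long-run error of the order of a single agent.
- ii) For an infinite, randomly matched society with an interior GNE, the long-run memory error and switching rate are at least $e^{-C\gamma}$. For this scheme, the provider abstraction is therefore accurate to every order in $1/\gamma$, yet not exact.
- iii) In the setting of ii), we determine which rules in a class of time-invariant slowdown rules restore exact convergence. For the other rules in the class, we bound the error from both sides.

*Related work:* Providers are central in [3], [4] and networked in [1], [5]. The closest work that we know is Park's [6], on task allocation games in which agents estimate payoffs from measurements and communication. It proves that the long-run error tends to zero with the revision rate, and it proposes to lower that rate over time. Its convergence theorem states no rate and no lower bound. In our setting, lowering the revision rate along with the speed of the PDM amounts to raising $\gamma$.

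Our scheme combines pairwise gossip [7] with the aggregate tracking of [8], where players have continuous actions. Here actions are discrete, so each switch creates an error of order one, however close the society is to equilibrium. Entropy methods for pure averaging appear in [9], [10]. Our lower bound adapts the size-biased fragmentation argument of Chatterjee, Diaconis, Sly and Zhang [11]. The new feature is feedback: the fragments of one switch cause further switches.

*Notation:* The Euclidean norm is $|\cdot|$. The tangent space of $\Delta$ is $\mathcal T$, with orthogonal projection $\Pi$. Positive constants $c,C$ may change between lines. They may depend on all fixed data, but never on $N$, $\gamma$, $t$ or the accuracy parameters $\varepsilon,\delta$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For a function of time, $G_\infty=\limsup_{t\to\infty}G(t)$.

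## II. PROPOSED PROVIDER-FREE DYNAMICS

Fix a PDM. Agent $a$ holds a memory $w_a=(y_a,q_a)\in\operatorname{aff}(\Delta)\times\mathbb R^d$, which is its private version of $(x,q)$. Let $\hat w$ be the projection of $w$ onto $\mathcal Z$, and let $h(w)\in[0,1]$ be a slowdown factor specified below. The *plain* scheme has $h\equiv1$. The society follows three rules.

1. *Computation.* Between events, $y_a$ is constant and $\dot q_a=g(w_a):=h(w_a)\mathcal W(\hat w_a)$.
2. *Revision.* An agent playing $i$ switches to $j$ at rate $r_{ij}(w_a):=h(w_a)\rho_{ij}(\hat w_a)$. It then adds $\xi_j-\xi_i$ to $y_a$.
3. *Meetings.* Each pair $\{a,a'\}$ meets at rate $\gamma\omega_{aa'}$, where $\omega$ is a symmetric stochastic matrix. Both memories become $(w_a+w_{a'})/2$.

The initial values $q_a(0)$ lie in a fixed bounded set. An agent that initially plays $i\in\mathcal S^k$ sets
$$y_a(0)=x^{\rm c}+\xi_i-\frac1{n^k}\sum_{j\in\mathcal S^k}\xi_j,\tag{2}$$
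where $x^{\rm c}$ is the barycenter of $\Delta$.

Let $\langle\cdot\rangle$ denote the average over agents. By (2), $\langle y\rangle=x$ initially, and all three rules preserve this identity. Let $\langle\!\langle\cdot\rangle\!\rangle$ denote the average over pairs $(a,a')$ with weights $\omega_{aa'}/N$, and let $\langle\!\langle\cdot\rangle\!\rangle_0$ denote the average over independent uniform pairs.

**Standing Assumption 1 (Expansion):** For a fixed constant $\kappa$, every real function $\chi$ of the agents satisfies $\langle\!\langle|\chi-\chi'|\rangle\!\rangle_0\le\kappa\langle\!\langle|\chi-\chi'|\rangle\!\rangle$.

This holds on bounded-degree expanders. It also holds for *random matching over a population network*, where $\omega_{aa'}=M_{k\ell}/(\pi^\ell N)$ for agents in populations $k$ and $\ell$. Here $M$ is a fixed irreducible stochastic matrix with $\pi^kM_{k\ell}=\pi^\ell M_{\ell k}$. The assumption then follows from the triangle inequality along paths of the network.

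The case $N=\infty$ always refers to random matching. Then $\langle\cdot\rangle$ is integration against the law $\mu_t$ of one agent $(s,w)$. At rate $\gamma$, this agent averages with an independent partner drawn from $\omega(s,s')\mu_t(ds',dw')$, where $\omega(s,s')=M_{k\ell}/\pi^\ell$ for $s\in\mathcal S^k$ and $s'\in\mathcal S^\ell$. In our results, the drift and the bounded rates are Lipschitz (Lemma 2). The usual Picard iteration for nonlinear processes [12] therefore gives a unique solution with locally bounded moments.

Let $z^*=(x^*,q^*)$ be the target equilibrium of (1).

**Standing Assumption 2 (Slowdown):** We have $h(w)=\eta(R(\hat w))$, where the residual $R$ is Lipschitz and $R(z)\asymp|z-z^*|$ on $\mathcal Z$. The function $\eta:[0,\infty)\to[0,1]$ is nondecreasing, $\eta(s)/s$ is nonincreasing, and $\eta(1)=1$.

For GNE seeking, we use the PDM with state $q=(\lambda,\tilde x)$ given by
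$$\dot\lambda=Ax-b-(\lambda-\operatorname{proj}_{\mathcal B}\lambda),\qquad \dot{\tilde x}=x-\tilde x,\qquad p=f(x)-A^\top\lambda-(x-\tilde x).\tag{3}$$
Its target is $z^*=(x^*,\lambda^*,x^*)$. It combines multiplier dynamics as in [1], [4], an anti-windup term, and a filter of the type used in [13], [14].

**Remark 1:** In the plain scheme with (3), an agent needs no fitness functions other than those of its own population. A slowdown does not alter the protocols of Assumption 2: with probability $1-h$, a revising agent is shown a constant payoff vector. By Lemma 1 below, one may take $R=|F|$ with $F$ computed for the saturated Smith protocol. This choice uses all of $f$, but neither $z^*$ nor the true protocols.

## III. STABILITY ANALYSIS

We measure the memory error and the switching rate by
$$\mathcal E(t)=\langle|w-z^*|\rangle\ \ge\ |x(t)-x^*|,\qquad J(t)=\Big\langle\sum_jr_{sj}(w)\Big\rangle.$$
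Define
$$I(\varepsilon)=\int_\varepsilon^1\frac{\eta(s)}s\,ds,\qquad\varphi(s)=\int_0^s\eta,$$
and let $\Upsilon$ solve $\dot\Upsilon=-\varphi(\Upsilon)$ with $\Upsilon(0)=1$. Then $\Upsilon(t)\to0$. In the plain scheme, $I(\varepsilon)=\ln(1/\varepsilon)$ and $\Upsilon(t)=e^{-t}$.

The first two theorems concern arbitrary protocols and PDMs. All proofs are in the Appendix.

**Theorem 1:** Suppose that the following conditions hold.

- C1) Every solution of (1) in $\mathcal Z$ satisfies $|z(t)-z^*|\le C_0e^{-c_0t}|z(0)-z^*|$.
- C2) Nobody switches at equilibrium: $x_i^*\rho_{ij}(z^*)=0$ for all $i,j$.

If $\eta\not\equiv1$, suppose also that

- C3) all entries of $x^*$ are positive.

Then there are constants $\Lambda,c,C$ such that, for all $N\le\infty$, $\varepsilon\in(0,1]$ and $\gamma\ge\Lambda(1+I(\varepsilon))$,
$$\mathbb E[\mathcal E(t)+J(t)]\le C\big(\Upsilon(ct)+\varepsilon+1/N\big)\qquad\forall t\ge0.$$
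If $I(0)<\infty$, one may take $\varepsilon=0$.

**Theorem 2:** Let $N=\infty$ and $I(0)=\infty$. Suppose that C1)–C3) hold, and that

- C4) $\mathcal W$ and $\mathcal H$ are differentiable at $z^*$, and $\sum_{i,j}\rho_{ij}(x,p)\asymp|\Pi p|$ near $(x^*,\mathcal H(z^*))$.

Then, for all sufficiently large $\gamma$, we have $0<\mathcal E_\infty<1$ and
$$c\gamma\le I(\mathcal E_\infty)\le C\gamma,\qquad J_\infty\ge c\,\varphi(\mathcal E_\infty)^2.$$

In particular, adding filters or compensators to the PDM cannot remove the error while C1)–C4) hold.

**Remark 2:** The following heuristic explains the integral $I$. A switch displaces one memory by an amount of order one. After $\nu$ rounds of meetings, about $2^\nu$ agents are each displaced by $2^{-\nu}$. Each of them switches at a rate of order $2^{-\nu}\eta(2^{-\nu})$, and a round lasts about $1/\gamma$. Opposite displacements cancel only after shrinking to the background level $\varepsilon$. One switch thus causes about $I(\varepsilon)/\gamma$ others, and the society settles where this number is of order one.

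We now specialize to GNE seeking.

**Lemma 1:** Under Assumptions 1 and 2, the PDM (3) satisfies C1) and C2), and $|F(z)|\asymp|z-z^*|$. If C3) holds, so does C4).

**Theorem 3:** Let Assumptions 1 and 2 hold, let the PDM be (3), and fix $\eta$. There is a $\gamma_0$, independent of $N$, such that the following statements hold for all $\gamma\ge\gamma_0$.

- i) In the plain scheme, for all $N\le\infty$ and $t\geq0$,
$$\mathbb E|x(t)-x^*|\le\mathbb E\,\mathcal E(t)\le C\big(e^{-ct}+e^{-c\gamma}+1/N\big).$$
- ii) In the plain scheme with $N=\infty$ and $x^*$ interior, both $\mathcal E_\infty$ and $J_\infty$ lie in $[e^{-C\gamma},e^{-c\gamma}]$.
- iii) If $N=\infty$ and $x^*$ is interior, then $\mathcal E(t)\to0$ if and only if $\int_0^1\eta(s)\,ds/s<\infty$.

Theorem 3 follows directly from Lemma 1 and Theorems 1 and 2, with $\varepsilon=e^{1-\gamma/\Lambda}$ in the plain scheme.

**Remark 3:** In the setting of iii), take $\eta(s)=(1+\alpha^{-1}\ln(1/s))^{-\alpha}$ on $(0,1]$. For $\alpha=1$, the error is positive and doubly exponentially small in $\gamma$. For $\alpha>1$, convergence is exact, with $\mathcal E(t)\le C\exp(-ct^{1/(1+\alpha)})$. Multiplying $h$ by $\gamma/\gamma_0$ and rescaling time extends exact convergence to every $\gamma\in(0,\gamma_0)$.

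## IV. AN ILLUSTRATIVE EXAMPLE

Theorem 2 concerns memories and switching. Individual errors might still cancel in the aggregate, so that $x(t)\to x^*$. The simplest congestion game shows that they need not.

One population of unit mass chooses between two routes, without coupling constraints. Let $x$ be the share on route 1, and let the payoffs be static, with $p_1-p_2=x^*-x$ and $0<x^*<1$. The agents use $\rho_{ij}=\min([p_j-p_i]_+,1)$. With a provider, the dynamics are
$$\dot x=(1-x)[x^*-x]_+-x[x-x^*]_+.$$
They converge monotonically and exponentially, and C1)–C4) hold.

**Proposition 1:** In this game, let $x^*\ne1/2$ and $N=\infty$, and use the plain scheme. For all sufficiently large $\gamma$,
$$e^{-C\gamma}\le\limsup_{t\to\infty}|x(t)-x^*|\le e^{-c\gamma}.$$

Thus the traffic split itself fails to converge to equilibrium, however fast the agents communicate. By Theorem 1, the slowdown of Remark 3 with $\alpha>1$ restores convergence.

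## V. CONCLUDING REMARKS

For contractive games with a regular GNE and Smith-type protocols, pairwise averaging on an expander replaces payoff providers with an error of order $e^{-c\gamma}+1/N$. For infinite societies with interior equilibria, the exponential order is sharp, and one integral decides whether a slowdown removes the error.

The lower bound concerns pairwise averaging with $N=\infty$, not every communication scheme. We have not determined the constant in the exponent. Slowdown at boundary equilibria remains open, as do the nonregular equilibria allowed in [1].

## APPENDIX

### A. Preliminaries

The function $\varphi$ is convex. For $K\ge1$, Standing Assumption 2 gives
$$\eta(Ks)\le K\eta(s),\qquad \tfrac12s\eta(s)\le\varphi(s)\le s\eta(s),\qquad K\varphi(s)\le\varphi(Ks)\le K^2\varphi(s).$$
In particular, $\varphi(s+s')\lesssim\varphi(s)+\varphi(s')$. Considering $s\le\theta u$ and $s>\theta u$ separately gives
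$$s\,\eta(u+s)\le4\theta\varphi(u)+4\varphi(s)/\theta,\qquad 0<\theta\le1.\tag{4}$$
The next three lemmas hold under the hypotheses of Theorem 1.

**Lemma 2:** For every memory $w$ and every $z\in\mathcal Z$,
$$|g(w)-g(z)|+\sum_{i,j}|r_{ij}(w)-r_{ij}(z)|\lesssim|w-z|\,\eta(|z-z^*|+|w-z|).$$
In particular, $g$ and $r_{ij}$ are Lipschitz.

*Proof:* This is clear if $\eta\equiv1$. Otherwise, each $G\in\{\mathcal W,\rho_{ij}\}$ vanishes at $z^*$ by C1)–C3), so $|G|\lesssim R$. Let $a\ge a'$ be the two numbers $R(\hat w)$ and $R(z)$. We may assume $a>0$. Since $\eta(a)-\eta(a')\le\eta(a)(a-a')/a$, the difference of the two values of $hG$ is at most
$$\eta(a)|G(\hat w)-G(z)|+C\eta(a)(a-a')\lesssim\eta(a)|w-z|.$$
Finally, $a\lesssim|z-z^*|+|w-z|$. ∎

**Lemma 3:** For each $\delta>0$, there is a Lipschitz function $U_\delta\ge0$ on $\mathcal Z$ with
$$|z-z^*|-C\delta\le U_\delta(z)\le C|z-z^*|.$$
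Moreover, each $z\in\mathcal Z$ admits a vector $v$ with $|v|\le C$ such that, for all $z'\in\mathcal Z$,
$$v^\top F(z)\le-c|z-z^*|+C\delta,\qquad U_\delta(z')\le U_\delta(z)+v^\top(z'-z)+\frac{|z'-z|^2}{2\delta}.$$

*Proof:* We take the Moreau envelope of a classical converse Lyapunov function. Let $\Phi_t$ be the flow of (1), and put
$$U(z)=\sup_{t\ge0}e^{c_0t/2}|\Phi_tz-z^*|.$$
By C1), the supremum may be restricted to a fixed bounded interval, so $U$ is Lipschitz. Also, $|z-z^*|\le U(z)\le C_0|z-z^*|$ and $U(\Phi_tz)\le e^{-c_0t/2}U(z)$.

Let $U_\delta(z)$ be the minimum of $U(z')+|z-z'|^2/(2\delta)$ over $z'\in\mathcal Z$. Let $z^\circ$ be a minimizer, and put $v=(z-z^\circ)/\delta$. Comparison with the candidate $z$ gives $|z-z^\circ|\le C\delta$, and hence the bounds on $U_\delta$ and $v$. Comparison with $\Phi_tz^\circ$ as $t\downarrow0$ gives $v^\top F(z^\circ)\le-c_0U(z^\circ)/2$, and hence the bound on $v^\top F(z)$. Using $z^\circ$ as a candidate for $U_\delta(z')$ gives the last inequality. Applying that inequality on short segments shows that $U_\delta$ is Lipschitz. ∎

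**Lemma 4:** Let $\chi$ be a square-integrable function of the agents with $\langle\chi\rangle=0$. For a pair of agents, put $D=|\chi-\chi'|$ and $S=\varepsilon+|\chi|+|\chi'|$. Then
$$\langle\varphi(|\chi|)\rangle\lesssim\varphi(\varepsilon)+\langle\!\langle D^2\eta(S)/S\rangle\!\rangle,\qquad\langle\chi^2\rangle\lesssim\langle\!\langle D^2\rangle\!\rangle.$$

*Proof:* This is a Cheeger-type argument. Let $\hat\varphi$ be the odd extension of $\varphi$. Convexity gives $|\hat\varphi(\chi)-\hat\varphi(\chi')|\ge2\varphi(D/2)\ge\varphi(D)/2$. By Jensen's inequality and Standing Assumption 1,
$$\langle\varphi(|\chi|)\rangle\le\langle\!\langle\varphi(D)\rangle\!\rangle_0\le2\kappa\langle\!\langle|\hat\varphi(\chi)-\hat\varphi(\chi')|\rangle\!\rangle\le2\kappa\langle\!\langle D\eta(S)\rangle\!\rangle.$$
Now use $D\le\theta S+D^2/(\theta S)$ and $\langle\!\langle S\eta(S)\rangle\!\rangle\lesssim\varphi(\varepsilon)+\langle\varphi(|\chi|)\rangle$. A small constant $\theta$ gives the first claim. The same chain with $s^2$ in place of $\varphi(s)$ gives $\langle\chi^2\rangle\lesssim\langle\!\langle D(|\chi|+|\chi'|)\rangle\!\rangle$. The second claim follows by Cauchy–Schwarz. ∎

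### B. Proof of Theorem 1

Put $\bar w=\langle w\rangle$, which lies in $\mathcal Z$ because $\langle y\rangle=x$. Define
$$u=|\bar w-z^*|,\quad Y=w-\bar w,\quad D_1=\langle|Y|\rangle,\quad D_2=\langle|Y|^2\rangle,\quad D_\varphi=\langle\varphi(|Y|)\rangle,$$
and write $r_i=\sum_jr_{ij}$. For finite $N$, let $\mathcal A$ be the generator of the society, with upper Dini derivatives along the drift. For $N=\infty$, let $\mathcal A$ be the time derivative. Rates are bounded and the drift grows at most linearly, so Dynkin's formula applies to the functionals below.

*Step 1: The mean.* Meetings do not move $\bar w$. Its expected velocity is
$$\Big(\Big\langle\sum_jr_{sj}(w)(\xi_j-\xi_s)\Big\rangle,\ \langle g(w)\rangle\Big).$$
Replacing $w$ by $\bar w$ gives exactly $h(\bar w)F(\bar w)$. By Lemma 2 and (4), the replacement costs at most $C(\theta\varphi(u)+D_\varphi/\theta)$. The same replacement, together with C2), gives
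$$J+\langle|g|\rangle\lesssim\varphi(u)+D_\varphi\lesssim\mathcal E.\tag{5}$$

For finite $N$, the mean makes jumps of size $O(1/N)$ at total rate $NJ$. Lemma 3 therefore yields
$$\mathcal AU_\delta(\bar w)\le h(\bar w)(-cu+C\delta)+C\big(\theta\varphi(u)+D_\varphi/\theta\big)+\frac{CJ}{N\delta}.$$
Since $h(\bar w)\asymp\eta(u)$, the first term is at most $-c\varphi(u)+C\varphi(\delta)$. To see this, distinguish whether $u$ exceeds a large multiple of $\delta$. Fix $\theta$ small and $K$ large. For every $\delta>0$ with $\delta\ge K/N$, (5) gives
$$\mathcal AU_\delta(\bar w)\le-c\varphi(u)+CD_\varphi+C\varphi(\delta).\tag{6}$$

*Step 2: The disagreement.* Let $L=1+I(\varepsilon)$, and define an even convex function by
$$\psi(0)=\psi'(0)=0,\qquad\psi''(s)=1+\frac{\eta(\varepsilon+|s|)}{L(\varepsilon+|s|)}.$$
The choice of $L$ gives $|\psi'(s)|\le1+2|s|$, uniformly in $\varepsilon$. Let $\Psi=\sum_l\langle\psi(Y_l)\rangle$, where the sum runs over coordinates. Then $\Psi\lesssim D_1+D_2$. We bound the contribution of each rule to $\mathcal A\Psi$.

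Since $g$ is Lipschitz, computation contributes at most
$$C\langle(1+|Y|)\,|g-\langle g\rangle|\rangle\lesssim\langle|g|\rangle+D_2.$$

Revisions move both the switching agent and the mean. As rates are bounded and $|Y|\le1+|Y|^2$, they contribute at most
$$C\langle r_s(w)(1+|Y|)\rangle+CJ(1+D_1)\lesssim J+D_2.$$

For meetings, use the notation of Lemma 4 with $\chi=Y_l$. Since $\psi''$ is nonincreasing in $|s|$, coordinate $l$ contributes
$$-\frac\gamma2\Big\langle\!\!\Big\langle\psi(\chi)+\psi(\chi')-2\psi\Big(\frac{\chi+\chi'}2\Big)\Big\rangle\!\!\Big\rangle\le-\frac\gamma{8L}\langle\!\langle D^2+D^2\eta(S)/S\rangle\!\rangle.$$

Now use $\gamma/L\ge\Lambda$, Lemma 4 and (5). With constants independent of $\Lambda$,
$$\mathcal A\Psi\le-c\Lambda(D_\varphi+D_2)+C\Lambda\varphi(\varepsilon)+C(\varphi(u)+D_\varphi+D_2).\tag{7}$$
The same computation for $s^2$ gives the first inequality below. The second follows from (5), because meetings do not increase $\mathcal E$:
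$$\mathcal AD_2\le-(c\gamma-C)D_2+CJ,\qquad\mathcal A\mathcal E\le C(\varphi(u)+D_\varphi).\tag{8}$$

*Step 3: Combination.* Let $\delta=\varepsilon+K/N$ and $\mathcal Y=U_\delta(\bar w)+\beta(\Psi+\mathcal E)$. Choose the constant $\beta$ small and then $\Lambda$ large. By (6)–(8),
$$\mathcal A\mathcal Y\le-c(\varphi(u)+D_\varphi+D_2)+C\varphi(\delta).$$
We have $\beta\mathcal E\le\mathcal Y\lesssim u+D_1+D_2$. Moreover, $\varphi(D_1)\le D_\varphi$ and $\varphi(D_2)\le D_2$. Jensen's inequality now gives
$$\frac d{dt}\mathbb E\mathcal Y\le-c\,\varphi(\mathbb E\mathcal Y)+C\varphi(\delta).$$
The last term is absorbed whenever $\mathbb E\mathcal Y$ exceeds a large multiple of $\delta$. Since $\mathcal Y(0)\le C$, comparison yields $\mathbb E\mathcal Y(t)\lesssim\delta+\Upsilon(ct)$. Together with (5), this proves the bound. If $I(0)<\infty$, let $\varepsilon\downarrow0$. ∎

### C. Proof of Theorem 2

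Apply Theorem 1 with $1+I(\varepsilon)=\gamma/\Lambda$. For large $\gamma$, it gives $\mathcal E_\infty\le C\varepsilon<1$. Hence $I(\mathcal E_\infty)\ge I(\varepsilon)-C\ge c\gamma$.

By (8), for large $\gamma$,
$$(D_2)_\infty\lesssim J_\infty/\gamma.\tag{9}$$
Also, $D_\varphi\le D_1\le D_2^{1/2}$. Applying comparison to (6) and letting $\delta\downarrow0$ gives $\varphi(u_\infty)\lesssim J_\infty^{1/2}$. Since $\mathcal E\le u+D_1$, we obtain $\varphi(\mathcal E_\infty)^2\lesssim J_\infty$.

It remains to bound $\mathcal E_\infty$ from below. Write $\sigma(z)=\sum_{i,j}\rho_{ij}(z)$.

*Step 1: Detectability.* On $\mathcal T\times\mathbb R^d$, define
$$F_0v=(0,\mathrm D\mathcal W(z^*)v),\qquad H_0v=\Pi\,\mathrm D\mathcal H(z^*)v.$$
Conditions C2)–C4) give $\Pi\mathcal H(z^*)=0$. Suppose that $H_0e^{F_0t}v\equiv0$. Near $z^*$, we have $|\mathcal V|\lesssim\sigma\lesssim|\Pi\mathcal H|$. Thus, as $a\to0$, the curve $z^*+ae^{F_0t}v$ solves (1) up to $o(a)$ on bounded intervals. Gronwall's inequality and C1) give $|e^{F_0t}v|\le C_0e^{-c_0t}|v|$. Hence $(H_0,F_0)$ is detectable.

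Choose $G$ with $F_0-GH_0$ Hurwitz, and a Euclidean norm $|\cdot|_*$ in which its flow strictly contracts. By C4), $|H_0v|\le C\sigma(z^*+v)+o(|v|)$. There is therefore a $\theta_0>0$ such that, for $0<|v|\le\theta_0$, we have $z^*+v\in\mathcal Z$ and
$$(\nabla|v|_*)^\top(0,\mathcal W(z^*+v))\le-c|v|+C\sigma(z^*+v).\tag{10}$$
Decrease $\theta_0$ so that $\theta_0\le\min_ix_i^*$ and $2\theta_0\le\min_{i\ne j}|\xi_i-\xi_j|$.

*Step 2: Seeds.* Call a switch *clean* if $|w-z^*|\le\theta_0$ just before it. Call a state a *seed* if $|y-x^*|\ge\theta_0$ and $|w-z^*|\le C_*$, where $C_*$ is a large constant. Every clean switch produces a seed.

An agent that has neither switched nor met anyone is also a seed. Indeed, its estimate (2) has a nonpositive entry. Its memory stays bounded because the function $U$ from the proof of Lemma 3 satisfies $\dot U\le-cU+C$ along the field $(0,\mathcal W)=F-(\mathcal V,0)$. Such agents have positive mass at every finite time.

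*Step 3: A branching lower bound.* Suppose that $\mathcal E(t)\le\varepsilon^2$ for all $t\ge t_0$, where a new $\varepsilon$ will be chosen in Step 5. Call a state *quiet* if $|w-z^*|\le\varepsilon$, and *loud* otherwise. After $t_0$, loud agents have mass at most $\varepsilon$.

A *tracer* is a particle $(s,w)$ that follows the drift and is killed at rate $r_s(w)$. At rate $\gamma$, it draws a partner as an agent would. It is killed unless it is loud and the partner is quiet. If it survives, it takes the average of the two memories and, with probability $1/2$, the partner's strategy and population.

Let $\nu(\tau)$ be its number of meetings by age $\tau$. For a tracer started at time $t$, define the kernel
$$\mathcal K_{t,\tau}(s,w;\cdot)=\mathbb E\big[2^{\nu(\tau)};\ \text{alive},\ (s_\tau,w_\tau)\in\cdot\,\big].$$
Let $\iota_t$ be the intensity measure of the states produced by clean switches. We claim that
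$$\mu_T\ge\mu_{t_0}\mathcal K_{t_0,T-t_0}+\int_{t_0}^T\iota_t\,\mathcal K_{t,T-t}\,dt.\tag{11}$$

To prove this, let $\mathsf S_\tau$ transport measures along the drift, with killing rate $\gamma+r_s(w)$. Let $\mathcal Q(\mu,\mu')$ be the image of $\omega(s,s')\,\mu\otimes\mu'$ under $(s,w,s',w')\mapsto(s,(w+w')/2)$. Decomposing by an agent's last event gives
$$\mu_T\ge\mathsf S_{T-t_0}\mu_{t_0}+\int_{t_0}^T\mathsf S_{T-t}\big[\iota_t+\gamma\mathcal Q(\mu_t,\mu_t)\big]dt.$$
Moreover, $\mathcal Q(\mu_t,\mu_t)\ge\mathsf B_t\mu_t$, where
$$\mathsf B_t\mu=\mathcal Q(\mu^{\rm loud},\mu_t^{\rm quiet})+\mathcal Q(\mu_t^{\rm quiet},\mu^{\rm loud})$$
and superscripts denote restrictions. The operator $\mathsf B_t$ is linear and positive. By symmetry of $\omega$, it is twice the tracer's transition kernel at a meeting. Iterating the inequality proves (11).

For an integer $\nu_1$ chosen below, define the offspring number of a starting state and time by
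$$\mathcal O=\mathbb E\int_0^{\nu_1}2^{\nu(\tau)}r_{s_\tau}(w_\tau)\,\mathbf 1\{\text{alive},\ |w_\tau-z^*|\le\theta_0\}\,d\tau.$$
We will show that $\mathcal O\ge2$ for all seeds and all starting times $t\ge t_0$. Let $\mathcal N(T)$ be the total mass of clean switches in $[t_0,T]$. Then (11) gives
$$\mathcal N(T+\nu_1)\ge2\mu_{t_0}(\text{seeds})+2\mathcal N(T).$$
This forces exponential growth, which is impossible because rates are bounded.

*Step 4: An ideal tracer.* Fix a large constant $B$. We will choose $\nu_0\ge P$ and $B'\ge1$ in terms of $B$, and then take $\gamma$ large. Let $\nu_1$ be the least integer with
$$\sum_{\nu_0\le\nu<\nu_1}\eta(2^{-\nu})\ge2B'\gamma.\tag{12}$$
It exists because $I(0)=\infty$, and $\nu_1\ge\gamma$.

Let $\tau_\nu$ be the age at the $\nu$-th meeting. Let $\mathcal G$ be the event
$$\tau_{\nu_0}\le1,\qquad\tau_{\nu_1}\le\nu_1,\qquad\int_{\tau_{\nu_0}}^{\tau_{\nu_1}}\eta(2^{-\nu(\tau)})\,d\tau\ge B'.$$
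The integral has mean at least $2B'$, and its variance is at most its mean divided by $\gamma$. By the Markov and Chebyshev inequalities, $\mathbb P(\mathcal G)\ge1/2$ for large $\gamma$.

Let $w^\circ$ start from the seed's memory, follow the drift, and be averaged with exactly $z^*$ at each meeting. Then $\zeta=2^{\nu}(w^\circ-z^*)$ is continuous and satisfies $|\dot\zeta|\le C|\zeta|$. Its $y$-component is constant, so $|\zeta|\ge\theta_0$. On $\mathcal G$, we also have $|\zeta(\tau_{\nu_0})|\le C$. Put
$$\Xi(\tau)=\int_{\tau_{\nu_0}}^\tau2^{\nu}\sum_ir_i(w^\circ).$$
From age $\tau_{\nu_0}$, and as long as $|w^\circ-z^*|\le\theta_0$, inequality (10) gives
$$|\zeta(\tau)|+\int_{\tau_{\nu_0}}^\tau h(w^\circ)|\zeta|\le C_1(1+\Xi(\tau)).\tag{13}$$
In that region, $h(w^\circ)|\zeta|\ge c_1\eta(2^{-\nu})$. The constants $c_1,C_1$ do not depend on $B$, $B'$ or $\nu_0$.

Choose $\nu_0$ with $2^{-\nu_0}C_1(1+B)\le\theta_0/2$ and $2^{-\nu_0}B\le1$. By (13) and continuation, $|w^\circ-z^*|\le\theta_0/2$ from age $\tau_{\nu_0}$ until $\Xi$ reaches $B$. Choose $B'>C_1(1+B)/c_1$. On $\mathcal G$, (13) then forces $\Xi$ to reach $B$ at a first age $\tau^*\le\tau_{\nu_1}$. Furthermore,
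$$\int_0^{\tau^*}\sum_ir_i(w^\circ)\,d\tau\le\sup\sigma+2^{-\nu_0}B\le\sup\sigma+1.\tag{14}$$
Given the seed, $w^\circ$ and $\tau^*$ depend only on the meeting times.

*Step 5: The actual tracer.* Condition on meeting times in $\mathcal G$, and first run the tracer without killing. With probability at least $1-C\nu_1\varepsilon$, its first $\nu_1$ partners are quiet. In that case, $|w_\tau-w_\tau^\circ|\le\varepsilon e^{C\tau}$ up to age $\tau^*$, because both the drift and the meetings preserve this bound. Set $\varepsilon=2^{-K\nu_1}$, with a constant $K\geq2$ so large that $\varepsilon e^{C\nu_1}\le4^{-\nu_1}$.

For large $\gamma$, the following then hold up to age $\tau^*$.

- The tracer is loud, since $|w_\tau-z^*|\ge\theta_02^{-\nu_1}-4^{-\nu_1}>\varepsilon$.
- It lies within $\theta_0$ of $z^*$ after age $\tau_{\nu_0}$.
- Each rate $r_i(w_\tau)$ is within $C4^{-\nu_1}$ of $r_i(w_\tau^\circ)$. By (14), its survival probability is at least a positive constant, whatever strategies it visits.

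We have $x_i(t)\ge x_i^*/2$ for $t\geq t_0$, and $M$ is irreducible. At each meeting, the tracer keeps its strategy or takes its partner's with equal probability. Hence, at any given age with $\nu(\tau)\ge P$, each strategy has probability at least $c$. This remains true, with a smaller $c$, jointly with the event that the first $\nu_1$ partners are quiet. Consequently,
$$\mathcal O\ge c\,\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{\tau_{\nu_0}}^{\tau^*}2^\nu\Big(\sum_ir_i(w^\circ)-C4^{-\nu_1}\Big)d\tau\Big]\ge\frac c2\big(B-C\nu_12^{-\nu_1}\big).$$
Here $c$ does not depend on $B$. Taking $B$ large, and then $\gamma$ large, gives $\mathcal O\ge2$.

The supposition of Step 3 is therefore false, so $\mathcal E_\infty\ge2^{-2K\nu_1}$. Since $\eta$ is nondecreasing, the minimality of $\nu_1$ in (12) gives
$$I(\mathcal E_\infty)\le2K\,I(2^{-\nu_1})\le2K\sum_{\nu<\nu_1}\eta(2^{-\nu})\le2K(\nu_0+2B'\gamma+1)\lesssim\gamma.\qquad∎$$

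### D. Proof of Lemma 1

Condition C2) holds because used strategies maximize $p^*$. Under C3), condition C4) follows from Assumption 2 and $\lambda^*\in\operatorname{int}\mathcal B$. We prove C1).

*Dissipation.* We use the storage function of Hofbauer and Sandholm [15]:
$$S(x,p)=\sum_ix_i\Gamma_i(p),\qquad\Gamma_i(p)=\sum_{j\in\mathcal S^k}\int_0^{p_j-p_i}\varrho_j\quad(i\in\mathcal S^k).$$
It satisfies $\nabla_pS=\mathcal V$ and $\nabla_xS^\top\mathcal V=\sum_{i,j}x_i\rho_{ij}(\Gamma_j-\Gamma_i)\le0$.

Put $v=x-\tilde x$, so that $\dot x=v+\dot v$. Let $\Sigma=S+\frac12|\dot\lambda|^2+\frac12|v|^2$, viewed as a function of the state. The map $\lambda\mapsto\lambda-\operatorname{proj}_{\mathcal B}\lambda$ is monotone and $f$ is contractive. Therefore, for almost every $t$,
$$\dot\Sigma\le\dot x^\top\dot p+\dot\lambda^\top A\dot x+v^\top\dot v\le-|\dot v|^2.\tag{15}$$

*Local exponential stability.* Let $u=|z-z^*|$, and let $\chi$ be the total mass on strategies unused at $x^*$. Near $z^*$, we have $\dot\lambda=Ax-b$, and regularity gives $\dot\chi\le-c\chi$.

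Define $S_*,\mathcal V_*,\Sigma_*$ by restricting all strategy sums to used strategies. Then $\dot x=\mathcal V_*+O(\chi)$ and $S_*\asymp|\Pi_*p|^2$. Also, $p^\top\mathcal V_*\ge c|\Pi_*p|^2$ with $\mathcal V_*\in\mathcal T_*$, so $|\Pi_*p|\lesssim|\dot x|+\chi$. The injectivity in Definition 2 gives
$$u\lesssim|\Pi_*p|+|Ax-b|+|v|+\chi.\tag{16}$$
Thus $\Sigma_*+\chi^2\asymp u^2$.

The computation in (15) gives $\dot\Sigma_*\le-|\dot v|^2+C\chi u$. Let $u_0=u(0)$ be small, and let $\|\cdot\|$ be the $L^2[0,T]$ norm. Since $\int\chi\lesssim u_0$, integration and continuation give, uniformly in $T$,
$$\sup u\lesssim u_0,\qquad\|\dot v\|+\|\chi\|\lesssim u_0.$$
Integrate by parts, using $v=\frac d{dt}(\tilde x-x^*)$ and $Ax-b=\frac d{dt}(\lambda-\lambda^*)$. This yields
$$\|v\|^2\lesssim u_0^2+u_0\|u\|,\qquad\|Ax-b\|^2\lesssim u_0^2+\|u\|\,\|\dot x\|.$$
Since $\|\dot x\|\le\|v\|+Cu_0$, (16) and Young's inequality give
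$$\|u\|^2\lesssim\|v\|^2+u_0^2\lesssim u_0^2+u_0\|u\|.$$
Hence $\|u\|\lesssim u_0$. As $u(T)\lesssim u(t)$ for $t\le T$, we obtain $Tu(T)^2\lesssim u_0^2$. The distance therefore halves in a fixed time.

*Global attraction.* The PDM (3) has the form $\dot q=-q+O(1)$, so
$$|q(t)|\le e^{-t}|q(0)|+C.\tag{17}$$
By (15), $v$ is constant along solutions in an $\omega$-limit set. Since $\tilde x$ is bounded, $v=0$ and $x$ is constant along them. Then $\lambda$ is a bounded solution of a gradient system, so the $\omega$-limit set contains an equilibrium $(x,\lambda,x)$.

At this equilibrium, $p^\top\mathcal V=0$, so $x$ is a best response to $p$. By contractivity,
$$0\le(p-p^*)^\top(x-x^*)\le-(\lambda-\lambda^*)^\top(Ax-b)=-(\lambda-\lambda^*)^\top(\lambda-\operatorname{proj}_{\mathcal B}\lambda).$$
The last expression is at most $-|\lambda-\operatorname{proj}_{\mathcal B}\lambda|^2$. Thus $Ax=b$, and $(x,\lambda)$ is a GNE–multiplier pair.

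These pairs are the solutions of a continuous monotone variational inequality, so they form a convex set [16, Theorem 2.3.5]. Those near $(x^*,\lambda^*)$ are equilibria of (1), and $z^*$ is an isolated equilibrium. Hence the pair is unique. By local stability, every trajectory converges to $z^*$.

Attraction is uniform on compact sets, so C1) holds on each compact set of initial states. By (17), a distant state approaches a fixed compact set exponentially and enters it within time $\ln|q(0)|$. This proves C1) on $\mathcal Z$.

Finally, choose $T$ with $C_0e^{-c_0T}\le1/2$. Gronwall's inequality gives $|z-z^*|\le2|z-\Phi_Tz|\lesssim|F(z)|$. The reverse bound holds because $F$ is Lipschitz. ∎

### E. Proof of Proposition 1

Use scalar coordinates: $s\in\{0,1\}$ indicates route 1, $Y=y-x$, and $u=|x-x^*|$. By Theorems 1 and 2, it suffices to show that $\mathcal E_\infty\lesssim u_\infty$.

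Let $\Gamma(t)$ be the supremum of $|\operatorname{Cov}(s,\chi(y))|$ over 1-Lipschitz functions $\chi$. It is bounded, since $\Gamma\le D_1$. Meetings change this covariance at rate
$$\gamma\big[\operatorname{Cov}(s,\chi_t(y))-\operatorname{Cov}(s,\chi(y))\big],\qquad\chi_t(y)=\int\chi\Big(\frac{y+y'}2\Big)\mu_t(dy'),$$
and $\chi_t$ is $\frac12$-Lipschitz. Switches change it at rate $O(J+D_2)$, as in Step 2 of Appendix B. Variation of constants gives
$$\Gamma_\infty\le\tfrac12\Gamma_\infty+C\big(J_\infty+(D_2)_\infty\big)/\gamma.$$
By (5) and (9), $\Gamma_\infty+(D_2)_\infty\lesssim\mathcal E_\infty/\gamma$.

Up to $O(u+Y^2)$, the switching rates from routes 1 and 2 are $[Y]_+$ and $[-Y]_+$. Both of these have mean $D_1/2$ over the whole society. Therefore,
$$\dot x=\langle(1-s)[-Y]_+\rangle-\langle s[Y]_+\rangle+O(u+D_2)=\tfrac12(1-2x^*)D_1+O(u+D_2+\Gamma).$$
Integrating, and using $x^*\ne1/2$, gives
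$$\limsup_{t\to\infty}\int_{t-1}^tD_1\lesssim u_\infty+\mathcal E_\infty/\gamma.$$
By (5) and (8), $\dot{\mathcal E}\le C\mathcal E$. Hence $\mathcal E(t)\lesssim\int_{t-1}^t(u+D_1)$, and so $\mathcal E_\infty\lesssim u_\infty+\mathcal E_\infty/\gamma$. For large $\gamma$, the last term is absorbed. ∎
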